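# Second-Moment Matching Does Not Collapse: Maximal Rank and the Role of Depth in Domain Adaptive Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Many domain adaptation methods learn features whose second moments agree on the source and the target. This criterion has global minimizers of every rank down to zero, so it is usually protected against collapse by additional constraints. We prove that gradient methods need no such protection. For any analytic feature map and almost every initialization, a zero-loss limit with a nondegenerate tangent kernel and a stable step size has the largest rank compatible with matching. We then determine what depth does in FLAMM, the stack of closed-form linear layers of Jiang et al. Without its ridge term, the stack is exactly a preconditioned gradient method for the quartic criterion that each layer relaxes. It converges to exact matching on all data, and to a matching representation of maximum dimension on almost all data. In a pivot-feature model, its limit transfers every linear classifier with arbitrarily small loss, whereas each fixed depth can remain near chance on the target.

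## 1 Introduction

A classifier is often fitted on one population, the *source* domain, and used on another, the *target* domain, for which no labels are available. A common remedy is to learn a single feature map under which the two populations look alike. The generalization bounds of Ben-David et al. [2007] support this approach, provided that the map retains enough information.

Second moments give a particularly simple notion of looking alike. CORAL [Sun et al., 2016] aligns the two covariance matrices. Building on marginalized denoising auto-encoders [Chen et al., 2012], Jiang et al. [2017] argued that a shared linear map should make the Frobenius distance between the second moments small. That objective is quartic in the map. Their algorithm FLAMM therefore minimizes a quadratic surrogate and repeats the step in layers. They observed that stacking improves accuracy, and proved that one layer with a large ridge penalty and no matching penalty does not increase the distance. Deep CORAL [Sun and Saenko, 2016] minimizes the covariance distance directly in a neural network. Its authors warn that this loss alone may produce degenerate features, since a constant map minimizes it.

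Existing theory excludes such features by constraint. The algorithm of Chen et al. [2022] requires a matching orthogonal projection of maximum dimension in each round. Dharmakeerthi et al. [2024] optimize over the Stiefel manifold. Results on saddle avoidance do not settle the unconstrained problem, because collapsed features are *global minimizers*. Those results concern strict saddles [Lee et al., 2019; Muşat and Boumal, 2026] or, for gradient flow, certain non-strict saddles [Achour et al., 2025].

In this paper, we show that collapsed minimizers are nevertheless avoided (Theorem 1). The reason is that the quartic transverse to them has a Hessian that is nowhere positive definite. This property does not depend on a metric, so the architecture and the preconditioner do not affect it. We use the theorem to find the rank of FLAMM at infinite depth (Theorem 2). Since invariance alone does not imply transfer [Zhao et al., 2019], we also identify the limit in a pivot-feature model and prove a depth separation in target error (Theorem 3).

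## 2 Theoretic Analysis

### 2.1 Notations and Background

Norms are Euclidean or Frobenius unless marked otherwise. Empty matrices are allowed. The letters $c,C$ denote positive constants that may change between lines.

There are $m\ge2$ domains, and domain 1 is the source. A model with parameter $\theta\in\mathbb R^N$ produces feature matrices $Y_a(\theta)\in\mathbb R^{n_a\times k}$, whose rows are scaled so that $Y_a^\top Y_a$ is the second moment of domain $a$. We write $Y=(Y_1,\dots,Y_m)$. For any tuple $z=(z_1,\dots,z_m)$ of matrices with the same number of columns, put
$$E_a(z)=z_a^\top z_a-\frac1m\sum_b z_b^\top z_b,\qquad \varphi(z)=\frac14\sum_a\|E_a(z)\|^2 .$$
For two domains, $\varphi(z)=\frac18\|z_1^\top z_1-z_2^\top z_2\|^2$. The training loss is
$$f(\xi)=\tfrac12\|Y_1(\theta)V-L\|^2+\lambda\,\varphi(Y(\theta)),\qquad \xi=(\theta,V),\quad\lambda>0. \tag{1}$$
Here $V$ is a linear classifier, and the label matrix $L$ has linearly independent columns. Taking $L$ with no columns gives unlabeled matching. That case includes centered covariances, which are second moments of $n_a-1$ orthonormal contrasts of the rows.

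At a zero of $f$, all second moments coincide. We call their rank the *rank of the zero*. It is at most
$$r_*=\min(k,n_1,\dots,n_m).$$

### 2.2 Analysis of Feature Learning by Second-Moment Matching

**Assumption.** The map $Y$ is real analytic. Training follows
$$\xi_{t+1}=F(\xi_t),\qquad F(\xi)=\xi-W(\xi)\nabla f(\xi), \tag{2}$$
where $W$ is analytic, symmetric and positive definite, and $\det DF\not\equiv0$.

Gradient descent has $W=\eta I$. It satisfies the last condition for all but finitely many $\eta$, since $\det(I-\eta\nabla^2f(0))$ is a nonzero polynomial in $\eta$.

We call a zero of $f$ *admissible* if, at that point, $DY$ is surjective and $\nabla^2f\prec2W^{-1}$. The first condition says that the tangent kernel is nonsingular. It holds, for example, when the last layer is linear and its inputs on the samples are linearly independent. The second is the usual stability condition on the step size. The proofs for this subsection are in the supplementary material below.

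**Theorem 1.**

*(a) If the iterates are bounded and all their accumulation points are admissible zeros, then they converge. Moreover, $f(\xi_t)=O(t^{-2})$ and $\|\xi_t-\xi_\infty\|=O(t^{-1/2})$.*

*(b) Suppose that $m=2$, or that $k<\min_a n_a$. For Lebesgue-almost every $\xi_0$, if the iterates converge to an admissible zero, then that zero has rank $r_*$. If also $k\le\min_an_a$ or $n_1=\dots=n_m$, this convergence is geometric.*

Thus neither total nor partial collapse occurs, even when the labels require far fewer than $r_*$ features. This does not follow from counting dimensions. Low-rank zeros can attract an open set, so the condition in (b) cannot simply be dropped.

**Proposition 1.** *Let $m=k=4$ and $n_a=1$. There is a linear model with $DY$ invertible for which gradient descent on $\varphi$ converges to an admissible zero of rank $0<r_*$ from a nonempty open set of initializations.*

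### 2.3 Algorithm

Let $X$ contain the source and target samples as columns in $\mathbb R^d$, with second moments $M_S$ and $M_T$. Put $M=M_S+M_T$ and $\Delta=M_S-M_T$, and let $\Lambda$ be the diagonal part of $M$. We assume $M\succ0$, restricting to the span of the data if necessary. A layer of FLAMM solves
$$\min_P\ \operatorname{tr}\big((I-P)^\top M(I-P)\big)+\gamma_1\operatorname{tr}(P^\top\Lambda P)+\gamma_2\|\Delta P\|^2 .$$
Jiang et al. weight the two terms of $M$ by the sample sizes. Theorem 2 holds with the same proof for any positive weights.

> **Algorithm 1** (FLAMM [Jiang et al., 2017]). For $t=1,\dots,K$:
> 1. Compute $M,\Lambda,\Delta$ from the current data.
> 2. Set $P_t=(M+\gamma_1\Lambda+\gamma_2\Delta^2)^{-1}M$.
> 3. Replace $X$ by $P_t^\top X$.

Since $M\preceq d\Lambda$, each layer satisfies $P^\top MP\preceq(1+\gamma_1/d)^{-2}M$. A fixed $\gamma_1>0$ therefore sends every feature to zero at infinite depth. Except in the lower bound of Section 3, we take $\gamma_1=0$ and $\gamma_2=\gamma>0$.

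### 2.4 Analysis of the Deep Linear Model

In this subsection $M$ and $\Delta$ refer to the original data, and $\Delta$ has $p$ positive and $q$ negative eigenvalues. Two lemmas place Algorithm 1 in the setting of Theorem 1.

**Lemma 1.** *Run Algorithm 1 on $\Pi_0^\top X$, with $\Pi_0$ invertible, and put $\Pi_t=\Pi_0P_1\cdots P_t$. Then $\Pi_t$ follows (2) with*
$$f(\Pi)=\tfrac14\|\Pi^\top\Delta\Pi\|^2,\qquad W(\Pi)=\gamma(M+\gamma\Delta\Pi\Pi^\top\Delta)^{-1},$$
*where $W$ acts by left multiplication.*

**Proof:** Suppose that $\Pi=\Pi_t$ is invertible. The current moment matrices are $\Pi^\top M\Pi$ and $\Pi^\top\Delta\Pi$. Hence
$$\Pi_{t+1}=\Pi\big[\Pi^\top(M+\gamma\Delta\Pi\Pi^\top\Delta)\Pi\big]^{-1}\Pi^\top M\Pi=(M+\gamma\Delta\Pi\Pi^\top\Delta)^{-1}M\Pi. \tag{3}$$
This matrix is invertible. It equals $\Pi-W(\Pi)\nabla f(\Pi)$ because $\nabla f(\Pi)=\Delta\Pi\Pi^\top\Delta\Pi$. $\Box$

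**Lemma 2.** *This iteration satisfies the Assumption with $m=2$ and $(n_1,n_2,k)=(p,q,d)$. Every zero is admissible, every orbit is bounded, and $f(\Pi_t)\to0$.*

**Proof:** Write $\Delta=R_1^\top R_1-R_2^\top R_2$, where $R_1$ and $R_2$ have $p$ and $q$ rows and the stacked matrix $R$ has independent rows. Put $Y_a=R_a\Pi$ and $\lambda=2$, with no labels. Then $Y$ is a linear surjection, and $DF(0)=I$. At a zero, for $H\ne0$,
$$\nabla^2f[H,H]=\tfrac12\|\Pi^\top\Delta H+H^\top\Delta\Pi\|^2\le2\|\Pi^\top\Delta H\|^2<2\langle H,W^{-1}H\rangle .$$
By (3), $M(\Pi_t-\Pi_{t+1})=\gamma\Delta\Pi_t\Pi_t^\top\Delta\Pi_{t+1}$. With $\|\Pi\|_M^2=\operatorname{tr}(\Pi^\top M\Pi)$, this gives
$$\|\Pi_t\|_M^2-\|\Pi_{t+1}\|_M^2=\|\Pi_t-\Pi_{t+1}\|_M^2+2\gamma\|\Pi_t^\top\Delta\Pi_{t+1}\|^2 .$$
So the orbit is bounded and both terms on the right tend to zero. Therefore $\Pi_t^\top\Delta\Pi_t\to0$. $\Box$

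We can now describe the infinitely deep model.

**Theorem 2.** *Fix any $\gamma>0$, and let $\Pi_K=P_1\cdots P_K$.*

*(a) On every data set, $\Pi_K$ converges to a limit $\Pi_\infty$, with*
$$\|\Pi_K^\top\Delta\Pi_K\|=O(1/K),\qquad\|\Pi_K-\Pi_\infty\|=O(K^{-1/2}).$$
*Moreover, $\Pi_\infty w=w$ for all $w\in\ker\Delta$.*

*(b) For every data set $X$ and almost every $G\in\mathbb R^{d\times d}$, the limit obtained on $G^\top X$ has rank*
$$d-\max(p,q)=\max\{\operatorname{rank}P:\ P^\top\Delta P=0\}.$$
*For almost every pair $(M_S,M_T)$, the same holds with $G=I$. In both statements the convergence is geometric if $p=q$.*

**Proof:** Convergence and its rates follow from Lemmas 1 and 2 and Theorem 1(a). If $\Delta\Pi_0w=0$, then induction gives $\nabla f(\Pi_t)w=0$ and $\Pi_tw=\Pi_0w$. This proves (a). It also shows that the range of the limit contains $\ker\Delta=\ker R$ for every invertible $\Pi_0$.

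If $P^\top\Delta P=0$, then $R_1P$ and $R_2P$ have the same Gram matrix. Its rank equals $\operatorname{rank}(RP)$ and is at most $\min(p,q)$. Thus
$$\operatorname{rank}P\le\dim\ker R+\operatorname{rank}(RP)\le(d-p-q)+\min(p,q)=d-\max(p,q).$$
Take $P$ to be the limit from $\Pi_0=G$. The first inequality is then an equality. By Theorem 1(b), so is the second for almost every $G$, with geometric convergence if $p=q$. The product of the layers converges to $G^{-1}P$, which has the same rank.

Finally, consider the Borel set of pairs $(M_S,M_T)$ for which the conclusion fails. For each pair, $(G^\top M_SG,G^\top M_TG)$ lies in this set only for a null set of $G$. By Fubini's theorem, its preimage under some invertible congruence is null. Hence the set itself is null. $\Box$

For comparison, a single layer has $\gamma\|\Delta P\|^2\le\operatorname{tr}M$. Enforcing exact matching by letting $\gamma\to\infty$ therefore retains only $\ker\Delta$, which is generically zero. Depth retains $\min(p,q)$ further dimensions.

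The exceptional set is not empty. Suppose that $M$ and $\Delta$ commute, as they do after whitening. On a common eigenvector with eigenvalues $\mu$ and $\delta\neq0$, equation (3) becomes $\tau_{t+1}=\tau_t/(1+\gamma\delta^2\tau_t^2/\mu)$. Then $\tau_K^2\sim\mu/(2\gamma\delta^2K)$. These directions vanish, and the rates in (a) are attained.

## 3 Results on Target Error

### 3.1 Data Model

We use a noiseless linear version of the pivot features of Blitzer et al. [2006]. A latent vector $h$ with $\mathbb E\,hh^\top=I$ and its label have the same joint law in both domains. The observations are
$$x_S=Ah=(A_0+A_S)h,\qquad x_T=Bh=(A_0+A_T)h .$$
The ranges of $A_0,A_S,A_T$ are mutually orthogonal and unknown to the learner. The pivot part $A_0$ is injective but may be arbitrarily weak. Algorithm 1 receives the population moments. We denote by $\epsilon_S(w)$ and $\epsilon_T(w)$ the two risks of a linear classifier $w$ on the learned features.

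### 3.2 Comparison and Analysis

**Theorem 3.**

*(a) For every pivot model there are $\gamma_0,C>0$ such that, for $0<\gamma\le\gamma_0$, the matrix $\Pi_\infty^\top A$ is injective and*
$$\Pi_\infty^\top B=\Pi_\infty^\top A\,O,\qquad O\text{ orthogonal},\qquad\|O-I\|\le C\gamma .$$
*Thus every linear function of $h$ remains available as a source score. Every $w$ whose source score has unit second moment satisfies $|\epsilon_T(w)-\epsilon_S(w)|\le C\gamma$. This holds for every 1-Lipschitz loss, and also for the 0–1 loss when $h$ is standard Gaussian.*

*(b) For every $K$ and $\varepsilon\in(0,\frac12)$, there is a pivot model with standard Gaussian $h$ and linearly separable labels with the following property. After at most $K$ layers, with arbitrary $\gamma_1,\gamma_2\ge0$ in each, the classifier in the span of the source features that has zero source error has target error at least $\frac12-\varepsilon$.*

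The span condition in (b) holds for any classifier trained on the source with an $\ell_2$ penalty. The proof of (a) shows that the stack approximates a Procrustes alignment. Related alignments are computed explicitly by Fernando et al. [2013] and Flamary et al. [2019]. The almost conserved product below is a discrete form of the invariant of balancing flows [Helmke and Moore, 1994].

**Proof:** (a) Rotate $h$ so that $A=(A_c,A_1)$ and $B=(A_c,B_1)$, with $A_1-B_1$ injective. Put $Z=(A_1,B_1)$ and $J=\operatorname{diag}(I,-I)$. If $Ah=Bh'$, projection onto the range of $A_0$ gives $h=h'$. Consequently $A_cv+A_1a+B_1b=0$ forces $v=0$ and $b=-a$, and then $a=0$.

Thus $\tilde Z=(\sqrt2A_c,Z)$ is an isomorphism onto the span of the data. We have $M=\tilde Z\tilde Z^\top$ and $\Delta=ZJZ^\top$. Substitution into $P^\top\tilde Z=M(M+\gamma\Delta^2)^{-1}\tilde Z$ shows that a layer fixes $A_c$ and maps $Z$ to
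$$Z'=Z(I+\gamma JZ^\top ZJ)^{-1}.$$
The same formula applies at every layer. It preserves the column span of $Z$ and does not increase $\|Z\|$.

Let $\psi(Z)=\frac14\|ZJZ^\top\|^2$. In terms of the current $\Delta$, its gradient is $(\Delta A_1,-\Delta B_1)$. Uniformly over layers and $\gamma\le1$,
$$Z'=Z-\gamma\nabla\psi+O(\gamma^2\|\nabla\psi\|),\qquad A_1'^\top B_1'=A_1^\top B_1+O(\gamma^2\|\nabla\psi\|).$$
The second estimate holds because the terms $\mp\gamma A_1^\top\Delta B_1$ cancel. For small $\gamma$, the first gives $\psi(Z')\le\psi(Z)-\frac\gamma2\|\nabla\psi\|^2$. Lemma 3 below gives $\|\nabla\psi\|\ge c\psi^{3/4}$. By concavity,
$$\psi(Z)^{1/4}-\psi(Z')^{1/4}\ge c\gamma\|\nabla\psi\|.$$
So $\sum_t\gamma\|\nabla\psi(Z_t)\|\le C$, and the total change of $A_1^\top B_1$ is $O(\gamma)$.

Initially $A_1^\top B_1$ is a principal submatrix of $A_0^\top A_0\succ0$. Its limit is therefore invertible for small $\gamma$. In the limit $A_1A_1^\top=B_1B_1^\top$, so $B_1=A_1O_1$ with $O_1$ orthogonal. Then $A_1^\top B_1=(A_1^\top A_1)O_1$ is a polar decomposition. The polar factor is smooth on invertible matrices, so $\|O_1-I\|\le C\gamma$. Take $O=\operatorname{diag}(I,O_1)$. The limiting $A_1$ is injective with range inside the initial span of $Z$, so $(A_c,A_1)$ is injective.

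The two scores of $w$ are $v^\top h$ and $v^\top Oh$, where $v=A^\top\Pi_\infty w$ is a unit vector. Their mean absolute difference is at most $\|O-I\|$. For Gaussian $h$, their signs differ with probability $\angle(v,O^\top v)/\pi\le\|O-I\|$.

(b) In two orthogonal coordinate planes, take $a_i=(\cos\tau_i,\sin\tau_i)$ and $b_i=(\sin\tau_i,\cos\tau_i)$, whose angle has cosine $c_i=\sin2\tau_i\in(0,1)$. Let $A=(a_1,a_2)$ and $B=(b_1,b_2)$. Each pair is isometric to $(\sqrt{c_i},\sqrt{1-c_i},0)$ and $(\sqrt{c_i},0,\sqrt{1-c_i})$. So this is a pivot model with two identically zero coordinates omitted.

Each layer acts separately on the two planes. In each plane, the coordinate swap exchanges $a_i$ and $b_i$. Hence $\Lambda$ is scalar there, and so is $\Delta^2$, because $\Delta$ has trace zero. The layer is therefore $(M+sI)^{-1}M$ on that plane for some $s\ge0$, and it preserves the symmetry.

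The eigenvalues $\mu_\pm=\|a_i\|^2(1\pm c_i)$ of $M$ become $\mu_\pm^3/(\mu_\pm+s)^2$. Their ratio $\kappa=(1+c_i)/(1-c_i)$ thus moves into $[\kappa,\kappa^3]$. In other words, a layer multiplies $\operatorname{artanh}c_i$ by a factor in $[1,3]$.

Start with $c_1=\frac12$ and $3^K\operatorname{artanh}c_2\le\varepsilon^2/2$, and use the label $\operatorname{sgn}(\varepsilon h_1+h_2)$. After the layers, $c_1\ge\frac12$ and $0<c_2\le\varepsilon^2/2$. Up to scale, the classifier is $\varepsilon a_1/\|a_1\|^2+a_2/\|a_2\|^2$, and its target score is $\varepsilon c_1h_1+c_2h_2$. The angle between $(\varepsilon c_1,c_2)$ and $(\varepsilon,1)$ is at least $\frac\pi2-2\varepsilon$. The target error is this angle divided by $\pi$. $\Box$

## 4 Conclusions

Although second-moment matching has collapsed global minimizers, gradient methods generically select maximal rank. In FLAMM, depth turns a quadratic surrogate into an exact solver for the original quartic criterion, and in the pivot model this yields transfer that no fixed depth guarantees.

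The rank statements are qualitative: they give no lower bound on the smallest retained singular value. They concern full-batch training without weight decay. For nonlinear networks, convergence to an admissible zero is a hypothesis, whereas for FLAMM it is proved.

## Supplementary Material

### A. Two Properties of the Quartic

Since $\sum_aE_a=0$, differentiation gives
$$\nabla_{z_a}\varphi=z_aE_a,\qquad \nabla^2\varphi(z)[H,H]=\frac12\sum_a\|DE_a(z)[H]\|^2+\sum_a\langle E_a,H_a^\top H_a\rangle. \tag{4}$$

**Lemma 3.** *We have $\|\nabla\varphi\|\ge c\,\varphi^{3/4}$, where $c$ depends only on the dimensions.*

**Proof:** Assume $\varphi>0$. Let $\mu$ be the largest eigenvalue among all the $E_a$, attained by $E_b$ at a unit vector $v$. All these eigenvalues sum to zero, so $\mu>0$ and $\varphi\le C\mu^2$. Since $z_b^\top z_b\succeq E_b$, we get $\|\nabla\varphi\|^2\ge\|z_bE_bv\|^2\ge\mu^3$. $\Box$

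**Lemma 4.** *Let $z_a\in\mathbb R^{\nu_a\times\ell}$, with $\ell\ge1$ and all $\nu_a\ge1$. If $m=2$ or $\ell<\min_a\nu_a$, then $\nabla^2\varphi$ is nowhere positive definite.*

**Proof:** If $\ell<\min_a\nu_a$, choose unit vectors $v_a$ with $z_a^\top v_a=0$, and put $H_a=v_aw^\top$ with $w\ne0$. Both sums in (4) vanish.

For $m=2$, stack $z_1,z_2$ into a matrix $z$. Put $J=\operatorname{diag}(I_{\nu_1},-I_{\nu_2})$ and $S=z^\top Jz$. Then
$$\nabla^2\varphi(z)[H,H]=\tfrac14\|z^\top JH+H^\top Jz\|^2+\tfrac12\langle S,H^\top JH\rangle .$$
Positive definiteness is an open condition, so it suffices to treat the dense set where $\operatorname{rank}S=\operatorname{rank}z=\min(\nu_1+\nu_2,\ell)$.

Apply $z$ to orthonormal eigenvectors of $S$ with nonzero eigenvalues. Rescale the images and extend them to a basis $(e_i)$ with $e_i^\top Je_j=\sigma_i\delta_{ij}$, where $\sigma_i=\pm1$. Then $z=\sum_ie_ib_i^\top$, where the $b_i$ are mutually orthogonal, possibly zero, and $b_1\ne0$.

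Choose $j$ with $\sigma_j=-\sigma_1$, and put $H=e_jb_1^\top+e_1b_j^\top$. The matrix $z^\top JH=\sigma_1(b_1b_j^\top-b_jb_1^\top)$ is skew-symmetric. Also $\langle S,H^\top JH\rangle=-\|b_1\|^4-\|b_j\|^4<0$. $\Box$

### B. Normal Form and Proof of Theorem 1(a)

**Lemma 5.** *Near an admissible zero $\xi_*$ of rank $r$, there are smooth coordinates $(x,y,z)$, with $z_a\in\mathbb R^{(n_a-r)\times(k-r)}$, in which*
$$f=\tfrac12\|y\|^2+\lambda\varphi(z).$$
*All nearby zeros of rank $r$ lie in $\{y=0,z=0\}$.*

**Proof:** Choose an orthogonal matrix $O=(O_1,O_2)$, depending smoothly on $Y_1$, such that $O_1$ spans the top $r$-dimensional eigenspace of $Y_1^\top Y_1$. Near $\xi_*$, each $U_a=Y_aO_1$ has full column rank. Let $N_a$ be an orthonormal basis of the orthogonal complement of its range, depending smoothly on $U_a$. Put
$$S_a=U_a^\top U_a,\qquad B_a=U_a^\top Y_aO_2,\qquad z_a=N_a^\top Y_aO_2 .$$
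Then $B_1=0$, and
$$O^\top Y_a^\top Y_aO=\begin{pmatrix}S_a&B_a\\B_a^\top&B_a^\top S_a^{-1}B_a+z_a^\top z_a\end{pmatrix}. \tag{5}$$
In particular, $\operatorname{rank}Y_a=r+\operatorname{rank}z_a$.

Let $\hat y$ collect $Y_1V-L$ and, for $a\ge2$, the symmetric matrices $S_a-S_1$ and the matrices $B_a$. We claim that $(\hat y,z)$ is a submersion at $\xi_*$. There $Y_aO_2=0$ and $N_a^\top Y_a=0$. By admissibility, we may prescribe arbitrary variations $H_a$ of the $Y_a$.

- A variation $H_1$ changes $(Y_1V-L,z_1)$ by $(H_1V,N_1^\top H_1O_2)$. The columns of $(V,O_2)$ are independent, because $Y_1V=L$ is injective and $Y_1O_2=0$. So this map is onto.
- For $a\ge2$, a variation $H_a$ affects only $(S_a-S_1,B_a,z_a)$. It changes them by $(U_a^\top H_aO_1+O_1^\top H_a^\top U_a,\ U_a^\top H_aO_2,\ N_a^\top H_aO_2)$. This map is also onto.

The derivative is block triangular, so the claim follows.

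By (5), $f-\lambda\varphi(z)$ is the sum of two terms. One is a constant positive definite quadratic form in $\hat y$. The other is a quadratic form in the $B_a$ with smooth coefficients that vanish at $\xi_*$. Thus $f-\lambda\varphi(z)=\frac12\hat y^\top\Theta(\xi)\hat y$, with $\Theta$ smooth and positive definite near $\xi_*$. Set $y=\Theta^{1/2}\hat y$. Then $(y,z)$ is still a submersion at $\xi_*$, and we complete it to a chart. $\Box$

**Proof of Theorem 1(a):** We follow the Łojasiewicz argument of Absil et al. [2005]. Near an admissible zero, Lemmas 3 and 5 give $\|\nabla f\|\ge c(\|y\|+\varphi(z)^{3/4})\ge cf^{3/4}$. Taylor's formula and $\nabla^2f\prec2W^{-1}$ give
$$f(F(\xi))\le f(\xi)-c\|\nabla f(\xi)\|^2. \tag{6}$$
The accumulation set is compact, so both bounds hold with common constants for all large $t$. Put $f_t=f(\xi_t)$. If some $f_t$ vanishes, the orbit is constant from then on. Otherwise $f_{t+1}\le f_t-cf_t^{3/2}$, which gives $f_t=O(t^{-2})$. By concavity,
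$$f_t^{1/4}-f_{t+1}^{1/4}\ge\tfrac14f_t^{-3/4}(f_t-f_{t+1})\ge c\|\xi_{t+1}-\xi_t\|.$$
Summing proves convergence, with $\|\xi_t-\xi_\infty\|\le Cf_t^{1/4}$. $\Box$

### C. Proof of Theorem 1(b)

We rescale the vanishing coordinates to expose an instability, and then use invariant cones. Rescaling at a degenerate critical point also underlies the blow-up of Achour et al. [2025]. The cone argument is in the Hadamard–Perron tradition, which Muşat and Boumal [2026] adapt to vanishing step sizes. The estimates needed here are proved directly.

Fix $r<r_*$. Countably many arbitrarily small charts from Lemma 5 cover the admissible zeros of rank $r$, so we work in one chart $\chi=(x,y,z)$. Put $\Phi=\lambda\varphi$. The $z$-space is nonzero, and by Lemma 4 the Hessian of $\Phi$ is nowhere positive definite.

**Step 1: the iteration in coordinates.** Integrating $D\chi$ along the segment from $\xi$ to $F(\xi)$ gives
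$$\chi(F(\xi))=\chi(\xi)-\Gamma(\xi)\,\big(0,\,y,\,\nabla\Phi(z)\big),$$
with $\Gamma$ smooth. On $\{y=0,z=0\}$ it equals $\Gamma^0(x)=D\chi\,W\,D\chi^\top\succ0$. There $\nabla^2f=Dy^\top Dy$, so the eigenvalues of the block $\Gamma^0_{yy}$ are the nonzero eigenvalues of $W\nabla^2f$. After shrinking the chart, admissibility gives $\|I-\Gamma^0_{yy}(x)\|_{\rm op}\le\rho<1$.

Replace $z$ by the coordinate $u=z-\Gamma^0_{zy}(\Gamma^0_{yy})^{-1}y$, and put
$$Q(x)=\Gamma^0_{zz}-\Gamma^0_{zy}(\Gamma^0_{yy})^{-1}\Gamma^0_{yz}\succ0 .$$
Write $\mathcal R[\cdots]$ for a finite sum of smooth functions times monomials of the listed types. Then $\Gamma-\Gamma^0=\mathcal R[y,u]$ and $\nabla\Phi(z)-\nabla\Phi(u)=\mathcal R[y^2,yu]$. The iteration becomes
$$\begin{aligned}x'&=x+\mathcal R[y,u^3],\\ y'&=(I-\Gamma^0_{yy}(x))\,y+\mathcal R[y^2,yu,u^3],\\ u'&=u-Q(x)\nabla\Phi(u)+\mathcal R[y^2,yu,u^4].\end{aligned} \tag{7}$$
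The definition of $u$ cancels the term linear in $y$ in the last line.

**Step 2: the rescaled orbit converges.** Consider an orbit converging to an admissible zero $(x_\infty,0,0)$. By part (a), $x_t-x_\infty$, $y_t$ and $u_t$ are $O(t^{-1/2})$. So eventually $\|y_{t+1}\|\le\frac{1+\rho}2\|y_t\|+Ct^{-3/2}$, which gives $y_t=O(t^{-3/2})$.

The sequence $\zeta_t=\sqrt t\,u_t$ is bounded. In this step, take norms and gradients in the inner product $Q(x_\infty)^{-1}$. By (7) and homogeneity,
$$\zeta_{t+1}=\zeta_t-\tfrac1t\nabla g(\zeta_t)+O(t^{-3/2}),\qquad g(\zeta)=\Phi(\zeta)-\tfrac14\|\zeta\|^2 .$$
Taylor's formula and Young's inequality give $g(\zeta_{t+1})\le g(\zeta_t)-\frac1{2t}\|\nabla g(\zeta_t)\|^2+C_1t^{-2}$. Define
$$g_t=g(\zeta_t)+\frac{2C_1+1}t,\qquad s_t=\|\nabla g(\zeta_t)\|+t^{-1/2}.$$
Then $g_t-g_{t+1}\ge s_t^2/(4t)$ and $\|\zeta_{t+1}-\zeta_t\|\le Cs_t/t$. So $g_t$ decreases to a limit $g_*$, and $g=g_*$ on the compact accumulation set of $(\zeta_t)$.

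The inequality of Łojasiewicz [1963] states that near any point $\zeta_*$, an analytic function satisfies $|g-g(\zeta_*)|^\vartheta\le C\|\nabla g\|$ for some $\vartheta\in[\frac12,1)$. A finite cover of the accumulation set gives one exponent for which $(g_t-g_*)^\vartheta\le Cs_t$ for all large $t$. By concavity,
$$(g_t-g_*)^{1-\vartheta}-(g_{t+1}-g_*)^{1-\vartheta}\ge cs_t/t\ge c\|\zeta_{t+1}-\zeta_t\| .$$
Hence $\zeta_t$ converges.

**Step 3: such orbits lie on Lipschitz graphs.** Fix any $(\bar x,\bar\zeta)$, and use the inner product $Q(\bar x)^{-1}$ on the $u$-space. The operator $\mathcal A=Q(\bar x)\nabla^2\Phi(\bar\zeta)$ is self-adjoint. Split $u=u_-+u_+$ according to its nonpositive and positive eigenvalues. By Lemma 4, the $u_-$-space is nonzero.

Choose $\mu\in(0,\frac12]$ no larger than any positive eigenvalue of $\mathcal A$. Choose a small $\varepsilon>0$ such that $\|Q(x)\nabla^2\Phi(\zeta)-\mathcal A\|_{\rm op}\le\mu/8$ whenever $\|x-\bar x\|\le\varepsilon$ and $\|\zeta-\bar\zeta\|\le\varepsilon$. For a positive integer $b$, define the convex sets
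$$\mathcal K_t=\big\{\|x-\bar x\|\le\varepsilon,\ \ \|y\|\le bt^{-3/2},\ \ \|\sqrt t\,u-\bar\zeta\|\le\varepsilon\big\}.$$
They lie in the chart for large $t$. Let $(\delta x,\delta y,\delta u)$ be the difference of two points of $\mathcal K_t$. Differentiating (7) along the segment between them gives
$$\begin{aligned}\|\delta x'\|&\le(1+Ct^{-3/2})\|\delta x\|+C\|\delta y\|+Ct^{-1}\|\delta u\|,\\ \|\delta y'\|&\le Ct^{-3/2}\|\delta x\|+(\rho+Ct^{-1/2})\|\delta y\|+Ct^{-1}\|\delta u\|,\\ \|\delta u'-(I-\mathcal A/t)\delta u\|&\le Ct^{-3/2}\|\delta x\|+Ct^{-1/2}\|\delta y\|+\big(\tfrac{\mu}{8t}+Ct^{-3/2}\big)\|\delta u\|.\end{aligned}$$

For two orbits that lie in $\mathcal K_t$ at every time $t\ge t_0$, put
$$\alpha_t=\|\delta u_-\|,\qquad\beta_t=\max\big\{\|\delta u_+\|,\ t^{-3/8}\|\delta x\|,\ t^{3/4}\|\delta y\|\big\}.$$
Suppose that $\beta_t\le\alpha_t$, and take $t_0$ sufficiently large, independently of the two orbits. The right side of the third estimate is at most $\big(\frac{\mu}{4t}+Ct^{-9/8}\big)\alpha_t\le\frac\mu{3t}\alpha_t$. Therefore
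$$\begin{aligned}\alpha_{t+1}&\ge\big(1-\tfrac{\mu}{3t}\big)\alpha_t,\\ \|\delta u_+'\|&\le\big(1-\tfrac{2\mu}{3t}\big)\alpha_t,\\ (t+1)^{-3/8}\|\delta x'\|&\le\big(1-\tfrac3{8t}+Ct^{-9/8}\big)\alpha_t,\\ (t+1)^{3/4}\|\delta y'\|&\le\big(\rho+Ct^{-1/4}\big)\alpha_t.\end{aligned}$$
Since $\mu/3\le\frac16<\frac38$ and $\rho<1$, it follows that $\beta_{t+1}\le\alpha_{t+1}$.

So if $\beta_{t_0}\le\alpha_{t_0}$, then $\alpha_t\ge ct^{-1/6}\alpha_{t_0}$ for all later $t$. But membership in $\mathcal K_t$ gives $\alpha_t\le2\varepsilon t^{-1/2}$. This forces $\alpha_{t_0}=\beta_{t_0}=0$.

Distinct points at time $t_0$ must therefore satisfy $\alpha_{t_0}<\beta_{t_0}$. On the set of all such points, $u_-$ is thus a Lipschitz function of $(x,y,u_+)$. This set is null.

**Step 4: conclusion.** Countably many of the open $\varepsilon$-neighborhoods from Step 3 cover all pairs $(\bar x,\bar\zeta)$. By Step 2, each orbit under consideration eventually stays in the sets $\mathcal K_t$ for one of these neighborhoods and some $b$. Hence one of its iterates lies in a fixed countable union of null sets.

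The analytic function $\det DF$ is nonzero almost everywhere. So $F$ is a local diffeomorphism off a null set, and preimages of null sets are null. The initializations converging to an admissible zero of any rank $r<r_*$ therefore form a null set.

Finally, suppose that $k\le\min_an_a$ or that all $n_a$ are equal. At rank $r_*$ the coordinate $z$ is then empty, so $\|\nabla f\|^2\ge cf$ locally. By (6), $f_t$ decays geometrically, and so does $\|\xi_t-\xi_\infty\|\le Cf_t^{1/4}$. $\Box$

### D. Proof of Proposition 1

Regard $Y$ as a $4\times4$ matrix with one row per domain, and let $\mathcal H=\nabla^2\varphi(I)$. By (4),
$$\mathcal H[H,H]=\tfrac34\|H\|^2+2\sum_aH_{aa}^2-\tfrac18\|H+H^\top\|^2\ge\tfrac14\|H\|^2 .$$
Use the model $Y=\mathcal H^{-1/2}\theta$ with step size one, so that $Y'=Y-\mathcal H^{-1}\nabla\varphi(Y)$. The Hessian vanishes at the origin, so the origin is admissible.

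Write $Y=s(I+e)$, with $e$ orthogonal to $I$ in the inner product $\mathcal H$, and use that norm. Euler's identity gives $\mathcal HI=3\nabla\varphi(I)$. Hence $\mathcal H^{-1}\nabla\varphi(Y)=s^3\big(\frac13I+e+O(\|e\|^2)\big)$, and
$$s'=s\Big(1-\tfrac13s^2+O(s^2\|e\|^2)\Big),\qquad \|e'\|\le\frac{1-s^2+Cs^2\|e\|}{1-\frac13s^2-Cs^2\|e\|^2}\,\|e\| .$$
For sufficiently small $s>0$ and $\|e\|$, we get $\|e'\|\le\|e\|$ and $0<s'\le s(1-s^2/4)$. Every orbit from this open set converges to zero. $\Box$
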